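# ONLINE ONE-BIT MATRIX COMPLETION FOR PAIRWISE COMPARISON MATRICES OF ANY FIXED RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the prediction of binary comparisons among $n$ items when several factors influence the outcome, so that the comparison matrix has low rank but need not come from a ranking. Roughly $n$ observations suffice in principle, but the guarantees for convex relaxations become vacuous as the noise decreases. We give a deterministic quasi-polynomial time algorithm whose loss on every sequence of comparisons is at most $1+\eta$ times that of the best matrix of rank $r$, plus $O(n^{1+\gamma})$. Here $r$, $\eta$ and $\gamma$ are arbitrary positive constants, and the entries of the matrix may be quasi-polynomially large. The link function is unknown, and both the schedule and the outcomes may be adversarial. In particular, noiseless comparisons can be predicted with $O(n^{1+\gamma})$ mistakes in total. The proof combines hyperplane cuttings with an online method for dividing a graph into pieces that have only polylogarithmically many large eigenvalues.

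**Key words.** matrix completion, pairwise comparisons, intransitivity, sign rank, online learning, threshold rank

**1. Introduction.** Much of what we learn about teams, products and game-playing strategies comes from contests between two of them at a time. The classical model gives each of $n$ items a rating $\xi_i$, and lets the chance that $i$ beats $j$ depend on $M_{ij}=\xi_i-\xi_j$. The matrix $\boldsymbol M$ has rank at most two, so learning it from wins and losses is an instance of *one-bit matrix completion* [13]. Massimino and Davenport [23] argued that for such matrices one should fit the ratings directly and forgo the nuclear norm. They closed by asking about matrices of higher rank, which arise when more than one factor determines the winner. Such matrices can express cyclic preferences, and they have since been found to predict real contests better than ratings do [12, 21].

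At higher rank it is not clear what could replace the nuclear norm. The likelihood is not concave in the factors, and deciding whether a sign pattern comes from a matrix of rank three is NP-hard [6]. Convex relaxations remain available, but they pay for the size of the entries of $\boldsymbol M$. They are therefore weakest when the comparisons are most reliable. In addition, schedules are seldom random. Tournaments and matchmaking systems use past results to pair opponents whose contest is hard to call.

In this paper we show that for every fixed rank, nearly linearly many comparisons suffice for a quasi-polynomial time algorithm, however the comparisons are scheduled and whatever their outcomes. The size of the entries enters only through its logarithm.

We first review what existing methods give and then state our main result. The two sections after that contain the two halves of the proof, one dividing the schedule into well-mixed pieces and the other learning from each piece. We finish by relating the argument to earlier work.

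**2. One-Bit Matrix Completion at Higher Rank.** We work in the online setting. In round $t$ we are shown a pair of distinct items $(i_t,j_t)$ and announce a forecast $p_t\in[0,1]$. We then observe $y_t=1$ if $i_t$ is preferred and $y_t=0$ otherwise. The loss $\ell(p,y)$ is either $|p-y|$, which is the probability of a mistake if we guess at random according to $p$, or $(p-y)^2$.

We compete with forecasts of the form

$$P_{ij}=f(M_{ij}),\qquad \operatorname{rank}(\boldsymbol M)\le r,\qquad \|\boldsymbol M\|_\infty\le\alpha, \tag{2.1}$$

where the *link* $f:\mathbb R\to[0,1]$ is any nondecreasing 1-Lipschitz function. This includes the logistic and probit links. By taking $f$ to be a ramp, it also includes noiseless comparisons with $|M_{ij}|\ge1$. We do not need $\boldsymbol M$ to be skew-symmetric. Ordinary one-bit matrix completion is the case in which rows and columns are different items.

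If computation is free, the problem is well understood. Matrices of rank $r$ have $\exp(O(rn\log n))$ sign patterns [25], so a majority vote over the patterns consistent with the past makes $O(rn\log n)$ mistakes on noiseless data [22]. Order $n$ mistakes are unavoidable, since any outcomes on $\lfloor n/2\rfloor$ disjoint pairs agree with some ratings.

Efficient methods give much less. Suppose that $m\ge n\log n$ pairs are drawn uniformly and that the outcomes follow the logistic model. The nuclear norm approach then estimates $\boldsymbol P$ with mean squared error

$$O\big(\alpha\sqrt{rn/m}\big), \tag{2.2}$$

see [13, 21]. The max-norm allows nonuniform sampling [9], and rates of order $n/m$ are known up to logarithms, with constants exponential in $\alpha$ [2]. For $m\le n^2$, the bound (2.2) is vacuous once $\alpha\ge\sqrt n$. Even ratings spaced one unit apart have $\alpha=n-1$.

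For ratings this obstacle can be removed. Answering a question of Abernethy [1], Hazan, Kale and Shalev-Shwartz [17] showed how to compete efficiently with the best ranking on any sequence. They exploit the fact that the *signs* of $\xi_i-\xi_j$ form a matrix of small norm. More generally, a sign pattern with margin complexity $\mu$ can be learned with $O(\mu^2n\log n)$ mistakes [18]. However, Hatami, Hosseini and Lovett [16] found matrices of rank three, with polynomially bounded integer entries, whose sign patterns have $\mu=n^{\Omega(1)}$. Beyond rank two, then, margin bounds cannot give a nearly linear number of mistakes.

**3. A Direct Approach.** Our main result is the following. Running time is counted in real arithmetic operations, with exponentials and eigendecompositions treated as polynomial time primitives.

THEOREM 3.1. *Fix $r\ge1$ and $\eta,\gamma\in(0,1]$. There is a constant $C=C(r,\eta,\gamma)$ and a deterministic algorithm which, given $n\ge2$ and $\alpha\ge2$, takes time $\exp(C\log^C(n\alpha))$ per round and has the following property. For every sequence of pairs and outcomes, every interval $I$ of rounds, and every $\boldsymbol P$ of the form (2.1),*

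$$\sum_{t\in I}\ell(p_t,y_t)\le(1+\eta)\sum_{t\in I}\ell(P_{i_tj_t},y_t)+E,\qquad E=Cn^{1+\gamma}\log^C(n\alpha). \tag{3.1}$$

Note that $E$ does not grow with the number of rounds, and that the algorithm is not told the link. Since (3.1) holds on every interval, the algorithm also tracks a matrix that changes from time to time. Two special cases deserve mention.

COROLLARY 3.2. *Let $\boldsymbol M$ and $\boldsymbol P$ be as in (2.1).*

*(a) If $|M_{i_tj_t}|\ge1$ and $y_t=\mathbf 1\{M_{i_tj_t}>0\}$ for all $t$, then the winners can be predicted with at most $2E$ mistakes in total.*

*(b) Suppose that $m$ pairs are drawn independently from an arbitrary unknown distribution $\pi$, with independent outcomes satisfying $\mathbb P(y=1\mid i,j)=P_{ij}$. Then in time $m\exp(O(\log^C(n\alpha)))$ we can compute $\widehat{\boldsymbol P}$ with*

$$\mathbb E\sum_{i,j}\pi_{ij}(\widehat P_{ij}-P_{ij})^2\le\eta\sum_{i,j}\pi_{ij}P_{ij}(1-P_{ij})+\frac Em .$$

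*Proof.* For (a), use the absolute loss and a ramp link, and round each forecast. A mistake has loss at least $1/2$. For (b), use the squared loss. Let $\widehat P_{ij}$ be the average over $t\le m$ of the forecast that the algorithm would make in round $t$ if shown $(i,j)$. Take expectations in (3.1), using $\mathbb E[(p-y)^2\mid i,j]=(p-P_{ij})^2+P_{ij}(1-P_{ij})$, and apply convexity. ∎

We will prove Theorem 3.1 by way of a more general class of models. Let $Q=\{-B,\dots,B\}^d$ with $B\ge2$, and let $q=|Q|$. A *threshold model* is a function

$$P(u,v)=\Phi\big(\operatorname{sgn}g_1(u,v),\dots,\operatorname{sgn}g_k(u,v)\big), \tag{3.2}$$

where $\Phi:\{-1,0,1\}^k\to[0,1]$ and each $g_l:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is affine in each argument separately. The model is known. Item $i$ has an unknown feature vector $x_i\in Q$, and the model's forecast for $(i,j)$ is $P(x_i,x_j)$.

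We also let each comparison carry a weight $w_t\in(0,1]$, revealed together with the pair. We write $W=\sum_tw_t$, and define the *regret* against $x\in Q^n$ as

$$\sum_tw_t\big[\ell(p_t,y_t)-\ell(P(x_{i_t},x_{j_t}),y_t)\big].$$

Below, "polylog" denotes a quantity bounded by $C\log^C(nB)$, with $C$ depending only on $d,k,\varepsilon,\gamma$.

PROPOSITION 3.3. *Let $0<\varepsilon\le1/70$ and $T\ge1$. For every threshold model there is a deterministic algorithm whose regret, on every sequence of at most $T$ weighted comparisons and against every $x\in Q^n$, is at most $70\varepsilon W+E_0$. Here $E_0=n^{1+\gamma}\,\mathrm{polylog}$ does not depend on $T$. The time per round is $T^{O(1)}\exp(\mathrm{polylog})$.*

*Proof of Theorem 3.1.* Set $\delta=\eta/6$, $k=\lceil8/\delta^3\rceil$ and $\varepsilon=\delta^3/142$. We begin by approximating (2.1) with a threshold model.

Among the rows of $\boldsymbol M$, choose a basis of the row space that has maximal volume. By Cramer's rule we can write $M_{ij}=\langle u_i,v_j\rangle$ with $u_i\in[-1,1]^r$ and $v_j\in[-\alpha,\alpha]^r$. Let $\Delta=\lceil2rk\alpha\rceil$ and $B=\lceil3r\alpha\Delta^2\rceil$, and round $\Delta u_i$ and $\Delta v_j$ to the nearest integer vectors $\bar u_i$ and $\bar v_j$. Then

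$$|\langle\bar u_i,\bar v_j\rangle|<B,\qquad |\langle\bar u_i,\bar v_j\rangle/\Delta^2-M_{ij}|\le1/k.$$

For $1\le l\le k$, let $\tau_l$ be the least integer $\tau\in[-B,B]$ with $f(\tau/\Delta^2)\ge l/k$, or $B$ if there is none. Put $x_i=(\bar u_i,\bar v_i,\tau_1,\dots,\tau_k)$ and

$$P(x_i,x_j)=\tfrac1k\,\big|\{l:\langle\bar u_i,\bar v_j\rangle-\tau_l\ge0\}\big|.$$

This is a threshold model with $d=2r+k$, and the model itself depends on neither $\boldsymbol M$ nor $f$. Its forecasts are within $2/k$ of $P_{ij}$, so the two losses differ by at most $4/k\le\delta^3/2$.

Run the algorithm of Proposition 3.3 with unit weights, restarting it after every $T=\lceil E_0/\varepsilon\rceil$ comparisons. A complete run has regret at most $71\varepsilon T=\delta^3T/2$. Any $m$ consecutive comparisons consist of complete runs and at most two partial ones. Hence the loss $L$ of this base algorithm on them, and the loss $L^*$ of $\boldsymbol P$, satisfy

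$$L\le L^*+\delta^3m+2T. \tag{3.3}$$

It remains to remove the term $\delta^3m$. When the base algorithm proposes $p$, we announce $0$ if $p\le\delta$, announce $1$ if $p\ge1-\delta$, and announce $p$ otherwise. If our announcement equals the outcome, we *discard* the round and return the base algorithm to its previous state. Discarded rounds cost us nothing.

In every other round, $\ell(p,y)\ge\delta^2$ and our loss is at most $(1-\delta)^{-2}\ell(p,y)$. Apply (3.3) to the undiscarded rounds of $I$. We have $\delta^3m\le\delta L$, so our total loss on $I$ is at most $(1-\delta)^{-3}(L^*+2T)$. Since $(1-\delta)^{-3}\le1+\eta$, this establishes the theorem. ∎

The same argument gives (3.1) for every threshold model, with $B$ in place of $\alpha$. The $g_l$ may even be polynomials of fixed degree, because we can append monomials to the feature vectors. Thus the guarantee also covers majority votes over several criteria, lexicographic rules, and the distance models of [12].

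**4. Dividing the Schedule.** We now turn to Proposition 3.3. The algorithm keeps a comparison for itself only if short random walks on the graph of kept comparisons will continue to spread out. A comparison that fails this test must lie inside many small sets of items, and it is passed to recursive copies of the algorithm that work on those sets.

Let $K=K(d,k,\varepsilon)$ be the constant from the proof of Lemma 5.2 below. Define, in this order,

$$\begin{gathered}
G=(16\varepsilon^{-4}\ln q)^{1/\gamma},\qquad J=\lceil\varepsilon^{-3}G\ln q\rceil,\qquad s_*=\lceil\log_{1+\gamma/4}\log_2(12n)\rceil,\\
H=(2^{30}s_*^4J/\varepsilon)^{2/\gamma},\qquad R=K(K/\varepsilon)^{2s_*}H^2,\\
\Lambda=\lceil(3KR/\varepsilon)^R\rceil+1,\qquad D_0=\varepsilon^{-2}(\ln q+\ln\Lambda).
\end{gathered} \tag{4.1}$$

Since $s_*=O(\log\log(12n))$, all of these are polylog except $\Lambda$, which is $\exp(\mathrm{polylog})$.

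For each power of two $N$ with $2\le N<2n$, we construct an algorithm $\mathcal A_N$ for sequences that involve at most $N$ distinct items. With $D=D_0N^\gamma$, we will show that

$$\operatorname{Regret}(\mathcal A_N)\le70\varepsilon W+JND. \tag{4.2}$$

Let $\mathcal A$ be the algorithm that runs $\mathcal A_N$ for the least admissible $N$, starting afresh whenever the number of items seen so far forces $N$ to grow. Summing a geometric series, (4.2) shows that on a sequence involving $n'$ items,

$$\operatorname{Regret}(\mathcal A)\le70\varepsilon W+8JD_0(n')^{1+\gamma}. \tag{4.3}$$

We call the last term the *overhead*.

The algorithm $\mathcal A_N$ *retains* part of the weight of each comparison for a *local forecaster*, described in Section 5. It passes the rest to its *children*, which are copies of $\mathcal A$. Time is divided into *blocks*. A block ends after the round in which its retained weight reaches $ND$, so this weight is at most $2ND$. The graph, the sets and the children defined next all start afresh in each block.

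*The graph.* Each item has a current *row vertex* and a current *column vertex*. A retained comparison is a weighted edge from the row vertex of one of its items to the column vertex of the other. The *load* of a vertex is the total weight of its edges. After the round in which this load reaches $D$, the item receives a new current vertex of that kind.

Loads are therefore at most $2D$, and there are at most $3N$ vertices of each kind. Let $V=6N$, and let $\boldsymbol A$ be the $V\times V$ weighted adjacency matrix divided by $2D$, with zero rows for unused vertices. It is symmetric and nonnegative, its row sums are at most one, and its entries only increase during the block.

We call an item *busy* once its column vertices have total load at least $GD$.

*The sets.* For $s\ge0$ let $h_s=V^{(1+\gamma/4)^{-s}}$. Let $s_0$ be the largest $s\ge1$ with $h_s\ge H$, or $0$ if there is none. Then $s_0\le s_*$ and $h_{s_0}\le H^2$. For $1\le s\le s_0$ put

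$$\boldsymbol Z^{(s)}=\boldsymbol A^{s-1}+\boldsymbol A^s,\qquad\theta_s=\frac{h_s}{64sV},\qquad\kappa_s=\frac{h_s}{64s\,h_{s-1}},\qquad\beta_s=\kappa_s\theta_s .$$

For each vertex $z$ and each *level* $\theta\in\{\theta_s,2\theta_s,4\theta_s,\dots\}$, define

$$S(s,z,\theta)=\{z':Z^{(s)}_{z'z}\ge\theta\}.$$

These sets only grow during the block, and they are empty for $\theta>2$. The column sums of $\boldsymbol Z^{(s)}$ are at most two, so

$$|S(s,z,\theta)|\le2/\theta_s=128sV/h_s\le N/2. \tag{4.4}$$

The *overlap* $O_s(\rho,c)$ of two vertices is the sum of $\theta^2$ over all $(z,\theta)$ for which $S(s,z,\theta)$ contains both $\rho$ and $c$.

*The children.* There is one child for each triple $(s,z,\theta)$, to which we assign the *multiplier* $\theta^2/\beta_s$. There is also a *busy child*, with multiplier one. A comparison of weight $w$ is handled as follows.

1. If both items are busy, give it to the busy child with weight $w$.
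2. Otherwise, let $c$ be the current column vertex of an item that is not busy, and let $\rho$ be the current row vertex of the other item. Add weight to the edge $\rho c$ in steps of size $1/T$, the last possibly smaller. Before each step, check that $O_s(\rho,c)<\beta_s$ for all $1\le s\le s_0$. Stop when all of $w$ has been retained or a check fails.
3. If a check fails while weight $w'$ remains, take the least $s$ for which it fails. Give the comparison, with weight $w'\beta_s/O_s(\rho,c)\le1$, to every child $(s,z,\theta)$ whose set contains both $\rho$ and $c$.

Give the local forecaster multiplier one. By construction, the products of multiplier and assigned weight sum to $w$ over all recipients. The forecast of $\mathcal A_N$ is the average of the recipients' forecasts, in proportion to these products.

*Proof of Proposition 3.3.* We prove (4.2) by induction on $N$. The busy child sees at most $N/G$ items. Together with (4.4), this shows that every child sees at most $N/2$ items, so (4.3) applies to it. For $N=2$ no child is ever used.

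The loss is convex in the forecast. Hence the regret of $\mathcal A_N$ is at most the local regret plus the sum of the children's regrets, each times its multiplier. If $W_0$ is the total retained weight, then the first terms of (4.3) contribute exactly $70\varepsilon(W-W_0)$ to this sum.

Next we bound the overheads in one block. Since $J\le2\varepsilon^{-3}G\ln q$, the busy child contributes at most

$$8JD_0(N/G)^{1+\gamma}=8JG^{-1-\gamma}ND\le\varepsilon ND.$$

For the other children, evaluate all sets and matrices at the end of the block. Since $\|\boldsymbol A\|\le1$, Lemma 4.1 below gives $\|\boldsymbol Z^{(s)}\|_F^2\le4h_{s-1}$. Therefore

$$\sum_{z,\theta}\theta^2|S(s,z,\theta)|=\sum_{z,z'}\ \sum_{\theta\le Z^{(s)}_{z'z}}\theta^2\le\tfrac43\|\boldsymbol Z^{(s)}\|_F^2\le6h_{s-1}.$$

By (4.4) and the identity $h_{s-1}/h_s=h_s^{\gamma/4}$, the children with index $s$ contribute at most

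$$\begin{aligned}
\sum_{z,\theta}\frac{\theta^2}{\beta_s}\,8JD_0|S(s,z,\theta)|^{1+\gamma}
&\le48JD_0(64s)^2V\Big(\frac{h_{s-1}}{h_s}\Big)^2\Big(\frac{128sV}{h_s}\Big)^\gamma\\
&\le2^{30}s^3Jh_s^{-\gamma/2}ND .
\end{aligned}$$

As $h_s\ge H$, the sum over $1\le s\le s_0$ is at most $\varepsilon ND$.

Now group the blocks into *phases* of $J$ blocks each. By Lemma 5.1 below, the local regret in a phase is at most $68\varepsilon JND$. With the overheads, a phase thus costs at most $70\varepsilon JND$. There are at most $W_0/(JND)+1$ phases, so their total cost is at most $70\varepsilon W_0+JND$. This proves (4.2), and (4.3) gives the regret bound with $E_0=8JD_0n^{1+\gamma}$.

Finally, each call passes a comparison to $O(n\log n)$ children, and the recursion has depth $O(\log n)$. A round therefore involves $n^{O(\log n)}$ calls. By Lemma 5.1, each takes time $T^{O(1)}\exp(\mathrm{polylog})$. ∎

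LEMMA 4.1. *At all times, $\operatorname{tr}\boldsymbol A^{2s}\le h_s$ for $0\le s\le s_0$.*

*Proof.* For $s=0$ both sides equal $V$. Let $s\ge1$, assume the claim for $s-1$, and write $\boldsymbol Z=\boldsymbol Z^{(s)}$, with rows $\boldsymbol Z_z$. Think of the weight as being added continuously. When $A_{\rho c}=A_{c\rho}$ increases at unit rate, $\operatorname{tr}\boldsymbol A^{2s}$ increases at rate

$$4s(\boldsymbol A^{2s-1})_{\rho c}\le4s\sum_zZ_{\rho z}Z_{cz}.$$

The terms whose smaller factor is below $\theta_s$ sum to at most $4\theta_s$, since the rows of $\boldsymbol Z$ sum to at most two. In any other term, let $a\le b$ be the two factors and let $\theta$ be the largest level not exceeding $a$. Then $S(s,z,\theta)$ contains both vertices, and

$$ab\le\frac{a^2}{4\kappa_s}+\kappa_sb^2\le\frac{\theta^2}{\kappa_s}+\kappa_sb^2.$$

Thus, as long as $O_s(\rho,c)<\beta_s$,

$$(\boldsymbol A^{2s-1})_{\rho c}\le5\theta_s+\kappa_s\big(\|\boldsymbol Z_\rho\|_2^2+\|\boldsymbol Z_c\|_2^2\big). \tag{4.5}$$

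Overlaps only increase, so (4.5) holds throughout every step that is followed by a successful check. This leaves at most one step in each round. These remaining steps have total weight at most one, and the entries of $\boldsymbol A^{2s-1}$ are at most one, so they add at most $4s$ to the trace.

We may replace the row norms in (4.5) by their final values. The rows of $\boldsymbol A$ sum to at most one, so integrating gives

$$\operatorname{tr}\boldsymbol A^{2s}\le4s\Big(5\theta_s\frac V2+\kappa_s\|\boldsymbol Z\|_F^2+1\Big)\le\frac{10}{64}h_s+\frac{16}{64}h_s+4s\le h_s .$$

Here we used $\|\boldsymbol Z\|_F^2\le4\operatorname{tr}\boldsymbol A^{2s-2}\le4h_{s-1}$ and $h_s\ge H\ge8s$. ∎

**5. Learning from the Retained Comparisons.** We will use the standard guarantee for exponential weights [10, Section 2.1]. Suppose that a finite set $\mathcal E$ of experts incurs losses in $[0,1]$, in rounds with weights $w_t\le1$. Give each expert probability proportional to $\exp(-\varepsilon\cdot\text{its past weighted loss})$. Then the total weighted expected loss exceeds that of the best expert by at most

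$$\varepsilon W+\varepsilon^{-1}\ln|\mathcal E|. \tag{5.1}$$

For a retained comparison $e$, let $w_e$ be its retained weight and let $j(e)$ be its column item. Let $\lambda_e(u,v)$ be the loss of the model on $e$ when the row item has features $u$ and the column item has features $v$. We write $e\in z$ when $z$ is an endpoint of $e$.

A *state* $\nu$ assigns to each item $j$ a distribution $\nu_j$ on $Q$ with full support. For a given block and row vertex $\rho$, define

$$L_\rho(u)=\sum_{e\in\rho}w_e\,\mathbb E_{v\sim\nu_{j(e)}}\lambda_e(u,v),\qquad\operatorname{val}(\nu)=\sum_\rho\min_{u\in Q}L_\rho(u).$$

Let $\operatorname{loss}(x)$ be the weighted loss of $x$ on the retained comparisons of the block. Let $\Psi_x(\nu)=\sum_j\ln(1/\nu_j(x_j))\ge0$, where the sum is over the at most $N$ items that appear in the sequence.

Lemma 5.2 below produces a list of $\Lambda$ successors of a state at the end of each block. If the state performed much worse than $x$, then one of the successors is substantially closer to $x$. We cannot tell which one, so we follow all of them.

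Specifically, in each phase the local forecaster has one expert for each sequence in $\{1,\dots,\Lambda\}^J$. An expert starts from the uniform state, and after each block it moves to the successor named by the next term of its sequence. Within a block, it runs exponential weights over $u\in Q$ separately at each row vertex, with losses $\mathbb E_{v\sim\nu_{j(e)}}\lambda_e(u,v)$. It forecasts the mean of the model's forecast over $u$ and $v\sim\nu_{j(e)}$. The local forecaster averages these $\Lambda^J$ experts by exponential weights.

LEMMA 5.1. *In each phase, complete or not, the local forecaster has regret at most $68\varepsilon JND$ against every $x$. It takes time $T^{O(1)}\exp(\mathrm{polylog})$ per round.*

*Proof.* Call a block *bad* for an expert if its state satisfies $\operatorname{val}(\nu)>\operatorname{loss}(x)+56\varepsilon ND$. Consider the expert that moves to the successor provided by Lemma 5.2 after each bad block, and keeps its state otherwise. Initially $\Psi_x\le N\ln q$, so this expert has at most $2\varepsilon^{-2}G\ln q\le2\varepsilon J$ bad blocks. Since $\operatorname{val}(\nu)\le2ND$ always, the sum of $\operatorname{val}(\nu)-\operatorname{loss}(x)$ over the phase is at most $60\varepsilon JND$.

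By (5.1) and convexity, the expert's loss in a block is at most

$$\operatorname{val}(\nu)+2\varepsilon ND+3N\varepsilon^{-1}\ln q\le\operatorname{val}(\nu)+5\varepsilon ND.$$

Combining the experts costs a further $2\varepsilon JND+\varepsilon^{-1}J\ln\Lambda\le3\varepsilon JND$. Adding these terms gives the regret bound. The time is polynomial in $n$, $T$, $q$ and $\Lambda^J$. ∎

LEMMA 5.2. *Given a block, complete or not, and a state $\nu$, we can compute in time polynomial in $n,T,q,\Lambda$ a list of $\Lambda$ states, including $\nu$, with the following property. For every $x$ such that*

$$\operatorname{val}(\nu)>\operatorname{loss}(x)+56\varepsilon ND, \tag{5.2}$$

*some $\nu'$ in the list satisfies $\Psi_x(\nu')\le\Psi_x(\nu)-\varepsilon^2N/(2G)$.*

*Proof.* We reduce the features at each vertex to a constant number of cases, and then use Lemma 4.1 to enumerate the possible updates. The list will not depend on $x$.

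*Step 1: the rows.* We use the weighted cutting lemma [11, 24]. For fixed $d$ and $\zeta>0$ and any finite weighted family of hyperplanes in $\mathbb R^d$, it gives in deterministic polynomial time a cover of $\mathbb R^d$ by $O_d(\zeta^{-d})$ closed, full-dimensional, possibly unbounded simplices. The hyperplanes that meet the interior of any one simplex carry at most a fraction $\zeta$ of the weight.

At each row vertex $\rho$, apply the lemma with $\zeta=\varepsilon/k$ to the following family. For each $e\in\rho$ and $v\in Q$, fix the column features in $g_1,\dots,g_k$ to be $v$. This leaves $k$ affine functions of the row features. Include the zero set of each nonconstant one, with weight $w_e\nu_{j(e)}(v)$.

Intersect the simplices with $[-B,B]^d$, and call the relatively open faces of the resulting polytopes, of all dimensions, *cells*. The cells cover $Q$. There are at most $K_1=K_1(d,k,\varepsilon)$ of them, each with $O_d(1)$ corners. An affine function whose sign is not constant on a cell takes both strict signs there, so its zero set meets the interior of the parent simplex.

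For $e\in\rho$ and a cell $a$, define $F_e(a,v)$ to be the common value of $\lambda_e(\cdot,v)$ on $a$ if all $k$ signs are constant on $a$, and to be $0$ otherwise. Then for every $u\in a\cap Q$,

$$F_e(a,v)\le\lambda_e(u,v),\qquad\sum_{e\in\rho}w_e\,\mathbb E_{v\sim\nu_{j(e)}}F_e(a,v)\ge L_\rho(u)-\varepsilon\operatorname{load}(\rho). \tag{5.3}$$

The first inequality holds for *every* $v$, however unlikely it is under $\nu$. This is what lets us compare with $x$.

*Step 2: the columns.* At each column vertex $c$, define a distance on $Q$ by

$$\operatorname{dist}_c(v,v')=\sum_{e\in c}w_e\sum_a\mathbf 1\{F_e(a,v)\ne F_e(a,v')\}.$$

Greedily choose a maximal set of *representatives* $v_{c,1},v_{c,2},\dots$ at pairwise distance greater than $\varepsilon\operatorname{load}(c)$. We bound their number $K'$ by Dudley's sampling argument [14].

Suppose that $K'\ge2$. Sample $h=\lceil2(K_1/\varepsilon)\ln K'\rceil$ pairs $(e,a)$, with $e\in c$ chosen in proportion to $w_e$ and $a$ chosen uniformly. Two given representatives agree on all the samples with probability at most $(K')^{-2}$. Hence some sample distinguishes all of them.

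On the other hand, $F_e(a,v)$ is determined by the signs of the $g_l$ at the corners of $a$. These are the signs of $O_d(k)$ affine functions of $v$. Any $h'$ affine functions on $\mathbb R^d$ have at most $(2h'+1)^d$ sign patterns, so $K'=O_d((kh)^d)$. Since $h$ is logarithmic in $K'$, it follows that $K'\le K$ for a constant $K=K(d,k,\varepsilon)$, which we take to be an integer at least $K_1$.

For $v\in Q$, let $b_c(v)$ be the index of a representative within distance $\varepsilon\operatorname{load}(c)$ of $v$.

*Step 3: enumeration.* Let $\boldsymbol F$ be the symmetric $VK\times VK$ matrix whose entry between $(\rho,a)$ and $(c,b)$ is

$$\frac1{2D}\sum_{e\text{ joining }\rho\text{ and }c}w_eF_e(a,v_{c,b}),$$

and whose other entries are zero. Entrywise, $\boldsymbol F$ lies between zero and the Kronecker product of $\boldsymbol A$ with the $K\times K$ all-ones matrix. By Lemma 4.1,

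$$\operatorname{tr}\boldsymbol F^{2s_0}\le K^{2s_0+1}\operatorname{tr}\boldsymbol A^{2s_0}\le K^{2s_0+1}H^2.$$

Hence the eigenvectors of $\boldsymbol F$ with eigenvalues of modulus greater than $\varepsilon$ span a space $U$ of dimension at most $R$.

Fix an orthonormal basis of $U$. Enumerate the vectors of $U$ whose coordinates in this basis are multiples of $\varepsilon\sqrt{V/R}$ and have modulus at most $\sqrt{VK}$. There are at most $\Lambda-1$ of them. From each one, keep only the entries $(c,b)$ belonging to column vertices, and clip these to $[0,\operatorname{load}(c)/(2D)]$. For each resulting vector $\tilde\phi$, define

$$\psi_j(v)=\sum_{\text{column vertices }c\text{ of }j}\tilde\phi(c,b_c(v)),\qquad\nu'_j(v)\propto\nu_j(v)\exp\Big(-\frac\varepsilon G\psi_j(v)\Big). \tag{5.4}$$

Our list consists of these states $\nu'$, padded with copies of $\nu$.

*Step 4: progress.* Let $x$ satisfy (5.2). At each row vertex, choose a cell that contains the features of its item under $x$. Let $\chi$ be the indicator vector of these choices, and let $a_e$ be the cell chosen at the row vertex of $e$. The vector $\phi=\boldsymbol F\chi$ is supported on the column vertices, with

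$$\phi(c,b)=\frac1{2D}\sum_{e\in c}w_eF_e(a_e,v_{c,b})\in\Big[0,\frac{\operatorname{load}(c)}{2D}\Big].$$

Thus $\|\phi\|_2\le\sqrt{VK}$. Moreover, $\phi$ is within $\varepsilon\|\chi\|_2\le\varepsilon\sqrt V$ of its projection onto $U$, and this projection is within $\varepsilon\sqrt V$ of an enumerated vector. Clipping cannot increase the distance to $\phi$. Hence some $\tilde\phi$ satisfies $\|\tilde\phi-\phi\|_2\le2\varepsilon\sqrt V$, and by the Cauchy–Schwarz inequality

$$\sum_c\max_b|\tilde\phi(c,b)-\phi(c,b)|\le2\varepsilon V=12\varepsilon N.$$

Replacing features by their representatives costs at most $\sum_c\varepsilon\operatorname{load}(c)/(2D)\le\varepsilon N$. So for this $\tilde\phi$ and every choice of $v_j\in Q$,

$$\Big|\sum_j\psi_j(v_j)-\frac1{2D}\sum_ew_eF_e(a_e,v_{j(e)})\Big|\le13\varepsilon N. \tag{5.5}$$

Apply (5.5) once with $v_j=x_j$ and once in expectation over $v_j\sim\nu_j$. Together with (5.3) and (5.2), this gives

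$$\sum_j\big(\mathbb E_{\nu_j}\psi_j-\psi_j(x_j)\big)\ge\frac{\operatorname{val}(\nu)-\operatorname{loss}(x)}{2D}-27\varepsilon N>\varepsilon N. \tag{5.6}$$

Let $m_j$ be the total column load of item $j$ divided by $2D$. Then $0\le\psi_j\le m_j$ and $\sum_jm_j\le N$. A busy item is never used as a column, so $m_j\le G$. By Hoeffding's lemma and (5.6),

$$\begin{aligned}
\Psi_x(\nu')-\Psi_x(\nu)&=\sum_j\Big(\frac\varepsilon G\psi_j(x_j)+\ln\mathbb E_{\nu_j}e^{-\varepsilon\psi_j/G}\Big)\\
&\le-\frac{\varepsilon^2N}G+\frac{\varepsilon^2}{8G^2}\sum_jm_j^2\le-\frac{\varepsilon^2N}{2G}.
\end{aligned}$$

This establishes the lemma. ∎

**6. Connection to Previous Approaches.** The closest earlier results are those of [17] and [18]. Their algorithms run in polynomial time, and [17] has leading constant one where (3.1) has $1+\eta$. However, both require a representation of small norm, and by [16] low rank does not provide one. We know of no published algorithm that learns the signs of matrices of every fixed rank, with polynomially bounded integer entries, from $n^{1+\gamma}$ observations in quasi-polynomial time under an arbitrary sampling distribution. Theorem 3.1 does this with adversarial outcomes and an adversarial schedule. The last point is not automatic, since efficient learning from independent samples does not in general imply efficient online learning if one-way functions exist [7].

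The analysis in Section 4 builds on Arora, Barak and Steurer [4]. The idea of comparing traces of successive powers, and of finding small sets among the level sets of a random walk, is theirs. Their decomposition, and its version for small eigenvalues in [19], keeps a constant fraction of the edges of a graph that is known in advance. It leaves pieces with $n^a$ large eigenvalues for a small constant $a$. We instead pay a factor of $n^\gamma$ in the overhead. This lets the budgets $h_s$ fall to a polylogarithmic value in $O(\log\log n)$ steps. Because the level sets only grow, each edge can be routed at the moment it arrives.

In Section 5, the enumeration of the leading eigenspace of a label-extended matrix follows [20]; see [3, 5] for general constraint problems. In [3, 5] the required spectral accuracy depends on the number of labels, which here is at least polynomial in $\alpha$. Steps 1 and 2 remove this dependence. They are related to the containers for halfspaces in [8] and to the oblivious regularity lemma of [26]. Our use of a few multiplicative updates, each specified by a short piece of advice, is in the spirit of [15]. Updating only on errors goes back at least to [22].

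**7. Conclusion.** We have shown that allowing any fixed number of factors in a comparison model leaves the amount of data needed nearly linear in the number of items, even for a quasi-polynomial time algorithm. This holds for any schedule and any outcomes, and it extends to nearly noiseless regimes where norm-based guarantees say nothing. As in the rank two setting of [23], the gain comes from using the structure of the factors in place of a norm of the matrix.

The result has clear limits. The algorithm produces forecasts and does not recover $\boldsymbol M$. Its constants are far too large for experiments, and its running time is quasi-polynomial only when $\log\alpha$ is polylogarithmic in $n$. We do not know whether (3.1) can be achieved in polynomial time, or whether the factor $1+\eta$ can be replaced by one at the price of an additive term $\sqrt{E|I|}$.
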